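# A Short Proof of Weak Convergence for Treatment Effect Estimators under Treatment-Based Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a sample is stratified on treatment status, average treatment effects are in general identified only as functions of the unknown population shares of the strata. Song and Yu estimate these functions by kernel-based propensity score weighting, and their main theorem gives efficient Gaussian limit processes for the estimators. This paper gives a short proof. When trimming is inactive, the average treatment effect estimator is exactly linear in the shares, so the functional limit reduces to the multivariate central limit theorem. The rest is one fourth-moment bound and one projection. We assume unconfoundedness, covariate densities bounded above and below on a common support, bounded conditional second moments, kernel and bandwidth conditions, and two conditions on the smoothed densities. All of these follow from the original assumptions. Read literally, the original assumptions conflict at the boundary of the support. We show that ours can be met, and that the conclusion can fail if the original smoothness is required only on the support.

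**Key words.** Treatment-Based Sampling; Choice-Based Sampling; Propensity Score Weighting; Weak Convergence; Semiparametric Efficiency; Boundary Bias

## 1. Introduction

Evaluation studies often sample participants and nonparticipants at different rates, and the shares of these groups in the target population may be unknown. Song and Yu (2017) therefore regard the average treatment effect and the effect on the treated as functions $\tau_{ate}(p)$ and $\tau_{tet}(p)$ of the population share vector $p$. Their main result, Theorem 4.2, states that the normalized errors of their estimators converge weakly, as processes in $p$, to Gaussian processes that attain the semiparametric efficiency bound. Their confidence sets and anti-confidence sets both rest on this theorem.

The original proof is the only one known to us. It uses five lemmas, the uniform convergence rates of Hansen (2008), and an infeasible intermediate propensity score. It linearizes the two estimators separately, keeps every remainder uniform in $p$, and ends with a stochastic equicontinuity argument.

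This paper gives a shorter proof, based on two observations. First, $p$ can be taken out of the problem before any approximation is made. In the absence of trimming,
$$\hat\tau_{ate}(p)=\sum_{d,w}p_{d,w}\,\hat\tau_{d,w}$$
for finitely many statistics $\hat\tau_{d,w}$ that do not involve $p$. Uniformity and tightness are then automatic, and the estimated design shares enter only as outside factors. The same statistics also handle the effect on the treated. Second, the fourth powers of the kernel estimation errors, summed over the whole sample, tend to zero. This one bound controls the trimming, the random denominators and the nonlinear remainder, so no uniform convergence theorem is needed.

The assumptions require some care. Song and Yu ask that the covariate densities be smooth on the whole space and bounded away from zero on their support. No density has both properties. Our proof does not exploit this conflict. We work under weaker conditions, which follow from theirs by the Taylor expansion that their own proof uses, and we show that the weaker conditions can be satisfied. We also show by an example that imposing smoothness only on the support would make the original statement false.

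Our argument draws on two strands of the literature. The first concerns choice-based samples. Heckman and Todd (2009) used the fact that such sampling changes the propensity odds only by a constant factor. Our linearity identity is a sample version of that fact. Song and Yu record the linearity of the parameter $\tau_{ate}(p)$, factor $p$ out of several terms in their proof, and note that $\hat\tau_{tet}(p)$ is free of $p$ when the strata depend on treatment alone. They do not use the linearity of $\hat\tau_{ate}(p)$. Zhang, Hu, and Liu (2019) and Hahn, Ham, Ridder, and Sheng (2025) study reweighted estimators at a given population share, and the latter's identification formulas for the average treatment effect are linear in that share.

The second strand concerns weighting by nonparametric estimates, studied under random sampling by Hirano, Imbens, and Ridder (2003) and Ichimura and Linton (2005). Closest to our Lemma A2 is Delyon and Portier (2016), who average a known function divided by a leave-one-out density estimate. We follow them in expanding the denominator around its mean, and our lower bound on the bandwidth is theirs. The projection step is that of Hoeffding (1948), applied to kernel averages by Powell, Stock, and Stoker (1989). We prove directly what we need from these ideas.

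Section 2 defines the estimators and derives the linearity identity. Section 3 states the asymptotic results, and Section 4 concludes. Appendix A proves weak convergence. Appendix B proves the supplementary results on efficiency and the boundary, which Appendix A does not use.

## 2. Treatment Effect Estimators under Treatment-Based Sampling

### 2.1. Sampling Design and Parameters

Let $D\in\{0,1\}$ be the treatment, $Y_0$ and $Y_1$ the potential outcomes, and $Y=Y_D$. The covariates are $X=(V,W)$, where $W$ takes finitely many values and $V\in\mathbf R^{d_1}$ has density $f_{d,w}$ in the stratum $(D,W)=(d,w)$. We observe i.i.d. copies $Z_1,\dots,Z_n$ of $Z=(Y,V,D,W)$ from a distribution $Q$ with ***design shares*** $q_{d,w}=Q\{D=d,W=w\}>0$.

A target population has the same distribution of $(Y_0,Y_1,V)$ within each stratum, but gives the strata ***population shares*** $p=(p_{d,w})$. The vector $p$ ranges over a compact set $A$ of probability vectors with positive entries, and $p_1=\sum_w p_{1,w}$. We write $\mathbf E$ for expectation under $Q$ and $\mathbf E_{d,w}$ for expectation within a stratum.

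**Condition 1.** $(Y_0,Y_1)$ is independent of $D$ given $X$.

The condition concerns only the law of $(Y_0,Y_1)$ given $(D,X)$, so it does not depend on the shares. Put
$$\beta_d(x)=\mathbf E[Y\mid D=d,X=x],\qquad \tau(x)=\beta_1(x)-\beta_0(x),\qquad \tau_{d,w}=\mathbf E_{d,w}[\tau(X)].$$
If Condition 1 holds and $f_{0,w}$ and $f_{1,w}$ are positive on the same set, then $\tau_{d,w}=\mathbf E_{d,w}[Y_1-Y_0]$. The parameters of interest are therefore
$$\tau_{ate}(p)=\sum_{d,w}p_{d,w}\tau_{d,w},\qquad \tau_{tet}(p)=\sum_w\frac{p_{1,w}}{p_1}\tau_{1,w}.\tag{2.1}$$

### 2.2. The Estimators

Let $S_{d,w}=\{i:(D_i,W_i)=(d,w)\}$, $n_{d,w}=|S_{d,w}|$ and $\hat q_{d,w}=n_{d,w}/n$. For a kernel $K$ and a bandwidth $h$, write $K_h(s)=h^{-d_1}K(s/h)$, and define
$$\hat g_{d,i}=\frac1{n-1}\sum_{j\in S_{d,W_i}\setminus\{i\}}K_h(V_j-V_i),\qquad \tilde\lambda_{d,i}=\frac{p_{d,W_i}}{\hat q_{d,W_i}}\hat g_{d,i},\qquad \tilde p_{d,i}=\frac{\tilde\lambda_{d,i}}{\tilde\lambda_{0,i}+\tilde\lambda_{1,i}}.$$
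Given a threshold $\delta_n>0$, observation $i$ is ***trimmed*** if $\min_d\tilde\lambda_{d,i}<\delta_n$. For $i\in S_{d,w}$, let $\omega_i=0$ if $i$ is trimmed and $\omega_i=p_{d,w}/(n_{d,w}\tilde p_{d,i})$ otherwise. The estimators of Song and Yu are
$$\hat\tau_{ate}(p)=\sum_{i=1}^n(2D_i-1)\omega_iY_i,\qquad
\hat\tau_{tet}(p)=\frac1{p_1}\sum_w\frac{p_{1,w}}{n_{1,w}}\sum_{i\in S_{1,w}}Y_i-\frac{\sum_{i:D_i=0}\omega_i\tilde p_{1,i}Y_i}{\sum_{i:D_i=0}\omega_i\tilde p_{1,i}}.$$

### 2.3. Linearity in the Population Shares

Suppose that no stratum is empty and no observation is trimmed. For $i\in S_{d,w}$, define the ***sample odds*** $\hat\rho_i=\hat g_{1-d,i}/\hat g_{d,i}$, which involve neither $p$ nor $\hat q$. The definitions give
$$\omega_i\tilde p_{d,i}=\frac{p_{d,w}}{n_{d,w}},\qquad \omega_i\tilde p_{1-d,i}=\frac{p_{d,w}}{n_{d,w}}\frac{\tilde\lambda_{1-d,i}}{\tilde\lambda_{d,i}}=\frac{p_{1-d,w}}{n_{1-d,w}}\hat\rho_i,\tag{2.2}$$
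and these two quantities add up to $\omega_i$. Collecting the coefficient of each $p_{d,w}$, we obtain
$$\hat\tau_{ate}(p)=\sum_{d,w}p_{d,w}\hat\tau_{d,w},\qquad\text{where}\quad \hat\tau_{d,w}=\frac{2d-1}{n_{d,w}}\Big(\sum_{i\in S_{d,w}}Y_i-\sum_{i\in S_{1-d,w}}\hat\rho_iY_i\Big).\tag{2.3}$$
The identity is visible in Song and Yu's JTPA application, where all eight reported estimates lie on the line $1889.5-30p_1$.

For the effect on the treated, put
$$\alpha_w=\frac{p_{1,w}}{p_1},\qquad \hat m_w=\frac1{n_{1,w}}\sum_{i\in S_{0,w}}\hat\rho_iY_i,\qquad \hat c_w=\frac1{n_{1,w}}\sum_{i\in S_{0,w}}\hat\rho_i.$$
By (2.2), the ratio in $\hat\tau_{tet}(p)$ equals $\sum_w\alpha_w\hat m_w/\sum_w\alpha_w\hat c_w$. Hence
$$\hat\tau_{tet}(p)=\sum_w\alpha_w\hat\tau_{1,w}+\Big(1-\frac1{\sum_w\alpha_w\hat c_w}\Big)\sum_w\alpha_w\hat m_w.\tag{2.4}$$

## 3. Asymptotic Theory

### 3.1. Influence Functions and the Efficiency Bound

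**Assumption 3.1.** (i) For each $w$, there is a Borel set $\mathcal V_w$ such that $f_{0,w}$ and $f_{1,w}$ vanish outside $\mathcal V_w$ and lie between two positive constants on it.

(ii) $\mathbf E[Y^2\mid D,X]$ is bounded.

Let $U=Y-\beta_D(X)$ and $R=\tau(X)-\tau_{D,W}$. The influence function of $\hat\tau_{d,w}$ will be
$$\psi_{d,w}(Z)=\frac{1\{W=w\}}{q_{D,w}}\Big(1\{D=d\}R+(2D-1)\frac{f_{d,w}(V)}{f_{D,w}(V)}U\Big).$$
It is square integrable and has mean zero in every stratum. For $x=(v,w)$, define
$$\pi_d(x;p)=\frac{p_{d,w}f_{d,w}(v)}{p_{0,w}f_{0,w}(v)+p_{1,w}f_{1,w}(v)},\qquad e_d(p)=\frac{U}{\pi_d(X;p)},\qquad e_{d,1}(p)=\pi_1(X;p)e_d(p).$$
The linear combinations that correspond to (2.1) are
$$\sum_{d,w}p_{d,w}\psi_{d,w}=\frac{p_{D,W}}{q_{D,W}}\big(R+(2D-1)e_D(p)\big),\qquad
\sum_w\alpha_w\psi_{1,w}=\frac{p_{D,W}}{p_1q_{D,W}}\big(DR+(2D-1)e_{D,1}(p)\big).\tag{3.1}$$
Since $\mathbf E[U\mid D,X]=0$, their covariance kernels are
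$$\begin{aligned}
I_{ate}^{-1}(p,p')&=\sum_{d,w}\frac{p_{d,w}p'_{d,w}}{q_{d,w}}\mathbf E_{d,w}\big[e_d(p)e_d(p')+R^2\big],\\
I_{tet}^{-1}(p,p')&=\frac1{p_1p_1'}\sum_{d,w}\frac{p_{d,w}p'_{d,w}}{q_{d,w}}\mathbf E_{d,w}\big[e_{d,1}(p)e_{d,1}(p')+d\,R^2\big].
\end{aligned}\tag{3.2}$$

These are the kernels in Theorem 4.1 of Song and Yu. Their $R_{d,ate}(p)$ and $R_{1,tet}(p)$ both equal $R$ in the relevant stratum. Their displayed definition of $e_{0,1}$ has the residual $Y_1-\beta_1(X)$, but this is a misprint: the influence function from which they compute the kernel, in their Section S1, has $Y_0-\beta_0(X)$, as here.

For completeness, we confirm that (3.2) is the efficiency bound, by the pathwise calculation of Hahn (1998).

**Proposition 3.1.** *Suppose that Condition 1 and Assumption 3.1 hold. Consider the submodels $dQ_t=(1+ts)\,dQ$ with $s=s(Z)$ bounded and $\mathbf E[s\mid D,W]=0$. Relative to these submodels, the functions in (3.1) are the efficient influence functions of $\tau_{ate}(p)$ and $\tau_{tet}(p)$.*

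### 3.2. Weak Convergence

Define the smoothed densities $\bar f_{d,w}(v)=\int K_h(u-v)f_{d,w}(u)\,du$.

**Assumption 3.2.** The kernel $K$ is bounded, has bounded support and integrates to one. Moreover, $h\to0$, $nh^{2d_1}\to\infty$ and $\delta_n\to0$.

**Assumption 3.3.** For all $d$ and $w$:

(i) $\liminf_{n\to\infty}\inf_{v\in\mathcal V_w}\bar f_{d,w}(v)>0$;

(ii) $\int_{\mathcal V_w}|\bar f_{1,w}f_{0,w}-\bar f_{0,w}f_{1,w}|\,dv=o(n^{-1/2})$.

Assumption 3.3 is deterministic. Part (i) keeps the expected denominators away from zero. Part (ii) says that smoothing has a negligible effect on the ratio of the two densities, although it may distort each of them. Below, $\rightsquigarrow$ denotes weak convergence in $l_\infty(A)$, the bounded functions on $A$ with the supremum norm.

**Theorem 3.1.** *Suppose that Condition 1 and Assumptions 3.1–3.3 hold. Then, jointly,*
$$\sqrt n\big(\hat\tau_{ate}(\cdot)-\tau_{ate}(\cdot)\big)\rightsquigarrow\zeta_{ate}\qquad\text{and}\qquad\sqrt n\big(\hat\tau_{tet}(\cdot)-\tau_{tet}(\cdot)\big)\rightsquigarrow\zeta_{tet},$$
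*where $\zeta_{ate}$ and $\zeta_{tet}$ are centered Gaussian processes with continuous paths and with the covariance kernels in (3.2).*

The proof is in Appendix A.

Theorem 4.2 of Song and Yu asserts these two limits under their Conditions 1–2 and Assumptions 4.1–4.4. Besides Condition 1 and the compactness of $A$, those hypotheses include the following, for an integer $L_1$.

- (a) $Q\{D=1\mid X\}$ is bounded away from zero and one.
- (b) Each $f_{d,w}$ is bounded, is bounded away from zero on its support, and has bounded continuous derivatives up to order $L_1+1$ on $\mathbf R^{d_1}$ (printed there as $\mathbf R^{L_1}$).
- (c) $\mathbf E[|Y_0|^r+|Y_1|^r\mid D,X]$ is bounded for some $r\ge4$.
- (d) $K$ is continuous, has bounded support, integrates to one, and has vanishing moments of orders $1,\dots,L_1$.
- (e) $n^{-1/4}h^{-d_1/2}\sqrt{\log n}+n^{1/2}h^{L_1+1}\to0$ and $\delta_n\to0$.

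**Corollary 3.1** (Song and Yu, Theorem 4.2). *Under Condition 1 and (a)–(e), the conclusion of Theorem 3.1 holds.*

*Proof.* By (a), $f_{0,w}$ and $f_{1,w}$ have a common support. Thus (b) and (c) give Assumption 3.1, while (d) and (e) give Assumption 3.2. Taylor's formula, with (b), (d) and (e), gives
$$\sup_v|\bar f_{d,w}(v)-f_{d,w}(v)|=O(h^{L_1+1})=o(n^{-1/2}),\tag{3.3}$$
which implies both parts of Assumption 3.3. $\blacksquare$

Theorem 3.1 does not need the smoothness of $\beta_d$ and $K$ or the polynomial rate for $\delta_n$, which Song and Yu also assume. It also dispenses with the fourth moments in (c) and the logarithm in (e).

### 3.3. The Boundary of the Support

A density that is bounded away from zero on its support must be discontinuous at the boundary, so (b) cannot hold literally. The original proof relies on (3.3), for instance in its Lemma D1, and Corollary 3.1 uses smoothness only through that bound. Unlike (3.3), Assumption 3.3 allows the densities to jump.

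**Proposition 3.2.** *Suppose that Assumption 3.1(i) holds and $h\to0$. Let each $\mathcal V_w$ be a product of compact intervals, on which each $f_{d,w}$ agrees with an $(L_1+1)$ times continuously differentiable function on $\mathbf R^{d_1}$. Let $K(s)=\prod_l k(s_l)$ satisfy (d), where $k$ is even, is supported in $[-1,1]$, and has $F(t)=\int_{-t}^1k(s)\,ds>0$ for $0\le t\le1$.*

*Then Assumption 3.3(i) holds, and the integral in Assumption 3.3(ii) is $O(h^{L_1+1}+h^2)$. The integral is $O(h^{L_1+1})$ if $f_{1,w}/f_{0,w}$ is constant near the boundary of $\mathcal V_w$.*

For example, Assumptions 3.2 and 3.3 hold in this setting with $d_1=L_1=1$, a nonnegative kernel, $\delta_n\to0$ and $h\propto n^{-1/3}$. This is the bandwidth rate in Song and Yu's simulations.

One might try to repair (b) by requiring smoothness only on the support, with no other change. Boundary jumps are known to spoil the rates of related estimators (Delyon and Portier, 2016, Remark 2). The next result shows that they can do so here, so that a further restriction, such as Assumption 3.3(ii), is needed.

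**Proposition 3.3.** *There are a design, a kernel, a bandwidth and a trimming sequence that satisfy all hypotheses of Song and Yu's Theorem 4.2, with smoothness required only on the support of $V$, and for which*
$$n^{2/5}\big(\hat\tau_{ate}(p)-\tau_{ate}(p)\big)\to\kappa p_1\quad\text{in probability, for a constant }\kappa>0.$$

## 4. Conclusion

Under Condition 1 and Assumptions 3.1–3.3, the two treatment effect processes are, up to negligible terms, linear images of one asymptotically normal vector of stratum effect estimates. This gives a short proof of Song and Yu's weak convergence theorem and shows that the limit processes have finite rank. The proof also isolates the smoothing bias, which is the only place where differentiability of the densities is used.

## References

Delyon, B. and F. Portier (2016). Integral approximation by kernel smoothing. *Bernoulli* 22, 2177–2208.

Folland, G. B. (1999). *Real Analysis*, 2nd ed. Wiley.

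Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66, 315–331.

Hahn, J., J. Ham, G. Ridder, and S. Sheng (2025). Stratifying on treatment status. arXiv:2404.04700.

Hansen, B. E. (2008). Uniform convergence rates for kernel estimation with dependent data. *Econometric Theory* 24, 726–748.

Heckman, J. J. and P. E. Todd (2009). A note on adapting propensity score matching and selection models to choice based samples. *Econometrics Journal* 12, S230–S234.

Hirano, K., G. W. Imbens, and G. Ridder (2003). Efficient estimation of average treatment effects using the estimated propensity score. *Econometrica* 71, 1161–1189.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19, 293–325.

Ichimura, H. and O. Linton (2005). Asymptotic expansions for some semiparametric program evaluation estimators. In *Identification and Inference for Econometric Models*, 149–170. Cambridge University Press.

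Powell, J. L., J. H. Stock, and T. M. Stoker (1989). Semiparametric estimation of index coefficients. *Econometrica* 57, 1403–1430.

Song, K. and Z. Yu (2017). Estimation and inference on treatment effects under treatment-based sampling designs. arXiv:1707.02055. Numbering refers to the revised version with this title.

Zhang, Z., Z. Hu, and C. Liu (2019). Estimating the population average treatment effect in observational studies with choice-based sampling. *International Journal of Biostatistics* 15(1), 20180093.

## Appendix A: Proof of Weak Convergence

Throughout, $n$ is large and $C$ denotes constants that do not depend on $n$. Apart from basic probability, we use two standard facts about convolution (Folland, 1999, Theorems 8.7 and 8.14). For integrable $K$ with $\int K=1$ and $u\in L_2=L_2(\mathbf R^{d_1})$, we have $\|K_h*u\|_2\le\|K\|_1\|u\|_2$, and $K_h*u\to u$ in $L_2$ as $h\to0$. Together they show that
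$$u_n\to u\ \text{ in }L_2\quad\Longrightarrow\quad K_h*u_n\to u\ \text{ in }L_2.\tag{A.1}$$

Let $\Delta_{d,i}=\hat g_{d,i}-q_{d,W_i}\bar f_{d,W_i}(V_i)$.

**Lemma A1.** *Suppose that Assumptions 3.1, 3.2 and 3.3(i) hold. Then $\sum_{d,i}\Delta_{d,i}^4=o_P(1)$. Moreover, there is $c>0$ such that, with probability tending to one, no stratum is empty, $\min_{d,i}\hat g_{d,i}\ge c$, and no observation is trimmed for any $p\in A$.*

*Proof.* Given $Z_i$, the variable $\Delta_{d,i}$ is the average of $n-1$ i.i.d. centered variables $\xi_j$ with $|\xi_j|\le Ch^{-d_1}$ and $\mathbf E[\xi_j^2\mid Z_i]\le Ch^{-d_1}$. Since $nh^{d_1}\to\infty$,
$$\mathbf E[\Delta_{d,i}^4\mid Z_i]\le\frac{\mathbf E[\xi_j^4\mid Z_i]}{(n-1)^3}+\frac{3\,\mathbf E[\xi_j^2\mid Z_i]^2}{(n-1)^2}\le\frac C{n^2h^{2d_1}}.$$
Thus $\mathbf E\sum_{d,i}\Delta_{d,i}^4\le C/(nh^{2d_1})\to0$.

In particular $\max_{d,i}|\Delta_{d,i}|=o_P(1)$, so Assumption 3.3(i) gives the lower bound on $\hat g_{d,i}$. The strata are nonempty with probability tending to one because $q_{d,w}>0$. On these events, $\hat q_{d,w}\le1$ gives $\tilde\lambda_{d,i}\ge c\min_{p\in A}\min_{d,w}p_{d,w}$. This positive constant eventually exceeds $\delta_n$. $\blacksquare$

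For the second lemma, define the odds under $Q$ and the smoothing bias by
$$\rho_{d,w}=\frac{q_{1-d,w}f_{1-d,w}}{q_{d,w}f_{d,w}},\qquad
B_{d,w}=\int_{\mathcal V_w}\beta_d(v,w)\,\frac{\bar f_{1-d,w}f_{d,w}-\bar f_{d,w}f_{1-d,w}}{\bar f_{d,w}}(v)\,dv.$$

**Lemma A2.** *Suppose that Assumptions 3.1, 3.2 and 3.3(i) hold. Then, for each $(d,w)$,*
$$\sum_{i\in S_{d,w}}\hat\rho_iY_i=\sum_{i\in S_{1-d,w}}\beta_d(X_i)+\sum_{i\in S_{d,w}}\rho_{d,w}(V_i)U_i+nq_{1-d,w}B_{d,w}+o_P(\sqrt n).$$

*Proof.* Fix $(d,w)$, and let $a_i=1\{i\in S_{1-d,w}\}$ and $b_i=1\{i\in S_{d,w}\}$. On $\mathcal V_w$, put
$$\beta=\beta_d(\cdot,w),\quad \rho=\rho_{d,w},\quad \bar g=q_{d,w}\bar f_{d,w},\quad \bar\rho=\frac{q_{1-d,w}\bar f_{1-d,w}}{\bar g},\quad \bar\beta=\frac{\beta f_{d,w}}{\bar f_{d,w}}.$$
Extend $\beta,\rho,\bar\beta,\bar\rho$ by zero outside $\mathcal V_w$, a set of finite Lebesgue measure. These four functions are bounded by $C$. Also, $|\bar\rho-\rho|$ and $|\bar\beta-\beta|$ are at most $C\sum_{d'}|\bar f_{d',w}-f_{d',w}|$. By (A.1) for the kernel $K(-\,\cdot)$, it follows that
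$$\bar\rho\to\rho,\qquad\bar\beta\to\beta,\qquad\bar\rho\bar\beta\to\rho\beta\qquad\text{in }L_2.\tag{A.2}$$

For $i\in S_{d,w}$, let $N_i=\hat g_{1-d,i}-\bar\rho(V_i)\hat g_{d,i}=\Delta_{1-d,i}-\bar\rho(V_i)\Delta_{d,i}$. On the event in Lemma A1,
$$\hat\rho_i=\bar\rho(V_i)+\frac{N_i}{\hat g_{d,i}}=\bar\rho(V_i)+\frac{N_i}{\bar g(V_i)}-\frac{N_i\Delta_{d,i}}{\bar g(V_i)\hat g_{d,i}}.$$
Multiply by $Y_i$, sum over $S_{d,w}$, and write the result as $T_1+T_2-T_3$.

*The leading term.* The difference $T_1-\sum_ib_i\rho(V_i)Y_i$ is a sum of i.i.d. variables. Its mean is $nq_{1-d,w}B_{d,w}$, and its variance is at most $Cn\|\bar\rho-\rho\|_2^2=o(n)$. Hence
$$T_1=\sum_ib_i\rho(V_i)Y_i+nq_{1-d,w}B_{d,w}+o_P(\sqrt n).$$

*The linear term.* We have $T_2=(n-1)^{-1}\sum_{i\ne j}H_{ij}$, where
$$H_{ij}=\frac{b_iY_i}{\bar g(V_i)}\big(a_j-\bar\rho(V_i)b_j\big)K_h(V_j-V_i),$$
understood as zero when $b_i=0$. The densities are bounded, so $\mathbf EH_{ij}^2\le Ch^{-d_1}$. The definition of $\bar\rho$ gives $\mathbf E[H_{ij}\mid Z_i]=0$. Integrating out $Z_i$ instead gives the centered variable
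$$G_j=\mathbf E[H_{ij}\mid Z_j]=a_j\,(K_h*\bar\beta)(V_j)-b_j\,\big(K_h*(\bar\rho\bar\beta)\big)(V_j).$$
Each $H_{ij}-G_j$ has conditional mean zero given $Z_i$, and also given $Z_j$. Two such terms are therefore uncorrelated unless they have the same unordered pair of indices. Consequently
$$\mathbf E\Big(T_2-\sum_jG_j\Big)^2\le\frac{2n}{n-1}\mathbf EH_{12}^2\le Ch^{-d_1}=o(n).$$
The variables $G_j-\beta(V_j)(a_j-\rho(V_j)b_j)$ are i.i.d., and they are centered by the definition of $\rho$. Their variance tends to zero by (A.1), (A.2) and the boundedness of the densities. Hence
$$T_2=\sum_j\beta(V_j)\big(a_j-\rho(V_j)b_j\big)+o_P(\sqrt n).$$

*The remainder.* On the event in Lemma A1, the Cauchy–Schwarz inequality gives
$$|T_3|\le C\sum_i|Y_i|(\Delta_{0,i}^2+\Delta_{1,i}^2)\le C\Big(\sum_iY_i^2\Big)^{1/2}\Big(\sum_{d',i}\Delta_{d',i}^4\Big)^{1/2}=o_P(\sqrt n).$$
Combining the three terms proves the lemma. $\blacksquare$

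**Proof of Theorem 3.1.** Apply Lemma A2 to the sum over $S_{1-d,w}$ in the definition of $\hat\tau_{d,w}$. For $i\in S_{d,w}$, we have $(2d-1)(Y_i-\beta_{1-d}(X_i))=\tau(X_i)+(2d-1)U_i$. Therefore
$$\frac{\hat q_{d,w}}{q_{d,w}}(\hat\tau_{d,w}-\tau_{d,w})=\frac1n\sum_{i=1}^n\psi_{d,w}(Z_i)-(2d-1)B_{1-d,w}+o_P(n^{-1/2}).\tag{A.3}$$
By Assumption 3.3 and the boundedness of $\beta_0$ and $\beta_1$, every $B_{d,w}$ is $o(n^{-1/2})$. Also $\hat q_{d,w}\to q_{d,w}$ in probability. The multivariate central limit theorem now shows that the vector $(\sqrt n(\hat\tau_{d,w}-\tau_{d,w}))_{d,w}$ converges in distribution to a centered normal vector $(\zeta_{d,w})$ with the covariance matrix of $(\psi_{d,w}(Z))$.

Lemma A2 also gives $\hat m_w=O_P(1)$. Applied to the constant outcome $Y\equiv1$, for which $\beta_d=1$, $U=0$ and the bias is again $o(n^{-1/2})$, it gives $\hat c_w=1+o_P(n^{-1/2})$. Since the $\alpha_w$ are nonnegative and sum to one, the last term in (2.4) is $o_P(n^{-1/2})$ uniformly in $p$.

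By Lemma A1, with probability tending to one, (2.3) and (2.4) hold for all $p\in A$. In view of (2.1), the two processes in the theorem are then, up to a uniformly $o_P(1)$ term, the images of the vector above under the maps
$$z\mapsto\Big(p\mapsto\sum_{d,w}p_{d,w}z_{d,w}\Big)\qquad\text{and}\qquad z\mapsto\Big(p\mapsto\sum_w\frac{p_{1,w}}{p_1}z_{1,w}\Big).$$
Both are bounded linear maps into $l_\infty(A)$. The continuous mapping theorem and Slutsky's lemma give joint weak convergence to
$$\zeta_{ate}(p)=\sum_{d,w}p_{d,w}\zeta_{d,w},\qquad\zeta_{tet}(p)=\sum_w\frac{p_{1,w}}{p_1}\zeta_{1,w}.$$
These processes are centered, Gaussian and continuous in $p$. Their covariance kernels are those of the functions in (3.1), namely (3.2). $\blacksquare$

## Appendix B: Proofs of the Supplementary Results

**Proof of Proposition 3.1.** The distribution $Q_t$ has the same design shares as $Q$, and its regression functions are
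$$\beta_{d,t}(x)=\beta_d(x)+\frac{t\,\mathbf E[Us\mid D=d,X=x]}{1+t\,\mathbf E[s\mid D=d,X=x]}.$$
Under $Q_t$, the stratum effect is $\mathbf E_{d,w}[(1+ts)(\beta_{1,t}-\beta_{0,t})(X)]$. The conditional expectations above are bounded, so we may differentiate under the expectation. The derivative at $t=0$ is
$$\mathbf E_{d,w}[Rs]+\sum_{d'}(2d'-1)\,\mathbf E_{d',w}\Big[\frac{f_{d,w}(V)}{f_{d',w}(V)}Us\Big]=\mathbf E[\psi_{d,w}s].$$
The closure of the scores is $\{s\in L_2(Q):\mathbf E[s\mid D,W]=0\}$, which contains $\psi_{d,w}$. So $\psi_{d,w}$ is a gradient that lies in the tangent space, that is, the efficient influence function of $\tau_{d,w}$. The result follows from (2.1) by linearity. $\blacksquare$

**Proof of Proposition 3.2.** Let $2h$ be smaller than every side of $\mathcal V_w$. For $v\in\mathcal V_w$, the mass $\nu_h(v)=\int_{\mathcal V_w}K_h(u-v)\,du$ is a product of $d_1$ values of $F$, so it is bounded away from zero. The densities are Lipschitz on $\mathcal V_w$, and hence $\bar f_{d,w}=\nu_hf_{d,w}+O(h)$ uniformly there. This proves Assumption 3.3(i) and shows that the integrand in Assumption 3.3(ii) is $O(h)$.

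At points farther than $h$ from the boundary, the integrand is $O(h^{L_1+1})$ by Taylor's formula. The remaining strip has volume $O(h)$, so it contributes $O(h^2)$. If $f_{1,w}=\theta f_{0,w}$ near the boundary for a constant $\theta$, then $\bar f_{1,w}=\theta\bar f_{0,w}$ on the strip for small $h$, and the integrand vanishes there. $\blacksquare$

**Proof of Proposition 3.3.** Let $W$ be constant, and drop it from the notation. On $\mathcal V=[0,1]$, take
$$f_0(v)=1,\qquad f_1(v)=\tfrac12+v,\qquad Y_0=V,\qquad Y_1=0.$$
Let $\phi$ be an even $C^\infty$ density that is positive exactly on $(-1,1)$, with moments $\mu_l$. Put
$$K(s)=\frac{\mu_4-\mu_2s^2}{\mu_4-\mu_2^2}\,\phi(s),\qquad L_1=3,\qquad h=n^{-1/5},\qquad\delta_n=n^{-1/2}.$$
The variables are bounded, the potential outcomes are functions of $V$, and the densities and regression functions are polynomials on $[0,1]$. The kernel is smooth and satisfies (d), the rates satisfy (e), and $\delta_n$ decays polynomially. So the stated hypotheses hold.

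The kernel is positive on $[0,s_0)$ and negative on $(s_0,1)$, where $s_0=(\mu_4/\mu_2)^{1/2}$. Thus $F(t)=\int_{-t}^1K$ increases from $1/2$ on $[0,s_0]$ and then decreases to $1$. By Proposition 3.2, Assumption 3.3(i) holds. Hence so do Lemma A1 and (A.3), whose derivations did not use Assumption 3.3(ii).

Here $B_1=0$. To compute $B_0$, let $M(t)=\int_t^1sK(s)\,ds$. The function $\bar f_1/\bar f_0-f_1$ vanishes on $[h,1-h]$. For $0\le t\le1$, it equals $hM(t)/F(t)$ at $v=ht$ and $-hM(t)/F(t)$ at $v=1-ht$. Therefore
$$B_0=h^2\int_0^1(2ht-1)\frac{M(t)}{F(t)}\,dt=-\kappa h^2+O(h^3),\qquad\text{where}\quad\kappa=\int_0^1\frac{M(t)}{F(t)}\,dt.$$
Since $h^2=n^{-2/5}$, equations (A.3) and (2.3) give the stated limit.

It remains to show that $\kappa>0$. The function $M$ decreases strictly on $[0,s_0]$ and then increases strictly to $M(1)=0$. Also $\int_0^1M=\int_0^1s^2K(s)\,ds=0$. So $M$ changes sign exactly once, from positive to negative, at some $t_0\in(0,s_0)$. Because $M(t_0)=0$,
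$$1-F(t_0)=\int_{t_0}^1K(s)\,ds=\int_{t_0}^1\Big(1-\frac s{s_0}\Big)K(s)\,ds>0.$$
As $F$ increases on $[0,s_0]$ and is at least one on $[s_0,1]$, the difference $F(t_0)-F(t)$ has the same sign as $M(t)$ on $(0,1)$. It follows that
$$\kappa=\int_0^1M(t)\Big(\frac1{F(t)}-\frac1{F(t_0)}\Big)dt>0.\qquad\blacksquare$$
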